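\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\begin{center}
\large\bf
Eigenvalue statistics of sample covariance matrices with iid diagonal population:\\
a central limit theorem under finite variance and a sharp criterion for the centering
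\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\{\lambda_i\}$ be the eigenvalues of
$$X^T\Sigma X,$$
where $\sqrt N X$ is an $M\times N$ matrix of iid copies of a real random variable $x$ with mean $0$ and variance $1$, and $M/N\to\gamma_0\in(0,\infty)$. The diagonal matrix $\Sigma$ is independent of $X$, and its entries are iid with an arbitrary law on $(0,\infty)$. Without any further moment assumption, we prove that
$$\frac1{\sqrt N}\Big(\sum_if(\lambda_i)-\E\sum_if(\lambda_i)\Big)$$
has a Gaussian limit with explicit variance for every right-continuous $f$ of bounded variation. This covers the eigenvalue counting function at every positive energy. We then show that the expectation can be replaced, for all such $f$, by the value given by the free convolution with ratio $M/N$ if and only if $t^3\,\P(|x|>t)\to0$.
\end{abstract}

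\tableofcontents

\section{Background}

The subject of this paper is the sample covariance matrix
\begin{align}\label{eq:model}
\Sigma^{1/2}XX^T\Sigma^{1/2}.
\end{align}
Here $X$ is $M\times N$ with iid centered entries of variance $1/N$, the population $\Sigma$ is diagonal and positive, and $M/N\to\gamma_0\in(0,\infty)$. The nonzero eigenvalues of \eqref{eq:model} are those of $X^T\Sigma X$, whose eigenvalues we denote by $\lambda_1,\dots,\lambda_N$. When the spectral distribution of $\Sigma$ converges, so does that of $X^T\Sigma X$ \cite{MP,SB}. The limit $\mu_{fc}$ is described by a free convolution with the Marchenko--Pastur law. This law of large numbers needs only two moments.

The next question concerns the fluctuation of the linear statistics
\begin{align}\label{eq:lss}
\sum_if(\lambda_i)-N\int f\,d\mu_{fc}.
\end{align}
For deterministic $\Sigma$, entries with four moments and analytic $f$, the fluctuation is Gaussian of order one, as shown by Bai and Silverstein \cite{BS}. See \cite{NY} for smooth test functions and general fourth cumulants, and \cite{RHYC} for recent work on separable models.

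If the entries of $\Sigma$ are iid, the fluctuation has order $\sqrt N$. Li and Yao \cite{LY} proved the central limit theorem (CLT) at this scale in the language of scale mixtures. They assume four moments, a population bounded above and below, and analytic $f$. Lee and Li \cite[Theorem 1]{LL} proved it for $f$ analytic near the smallest interval containing the nonzero limiting spectrum. They assume that all moments are bounded, that $\gamma_0\neq1$, that the law of the population has support $[l,1]$ with $l>0$, and that the random spectral edges converge. Ji and Lee \cite{JL} obtained the analogous CLT for deformed Wigner matrices.

We prove that, after centering by the expectation, the CLT needs only two moments, like the law of large numbers. The law of the population on $(0,\infty)$ and the ratio $\gamma_0\in(0,\infty)$ are arbitrary, and nothing is assumed about the edges. The test function is any right-continuous function of bounded variation. We also determine exactly when the free convolution gives the right centering. For a fixed entry law $x\sim\sqrt NX_{11}$, the condition is $t^3\,\P(|x|>t)\to0$.

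The proofs in \cite{LY,LL} first condition on $\Sigma$, and then replace the spectrum by the free convolution of the empirical law of $\Sigma$. Our second result shows that, with two moments, the error in this replacement can be much larger than $\sqrt N$. We therefore study the effect of removing one row of $X$ on the eigenvalue count. This effect only has to be known up to $o(1)$, but at the spectral resolution $o(N^{-1/2})$.

For heavy-tailed Wigner matrices, CLTs for regular test functions were proved in \cite{BGM,BM}, and a local law in the bulk under $2+\epsilon$ moments was proved in \cite{Agg}.

\section{Model and main results}

Let $\C_+$ be the open upper half plane. On $\overline{\C}_+$ we take $\arg\in[0,\pi]$, with $\arg0=0$. The Stieltjes transform of a finite measure $\mu$ is $\int(\lambda-z)^{-1}d\mu(\lambda)$.

\begin{lemma}\label{lem:fc}
Let $\Pi$ be a nonzero finite measure on $(0,\infty)$.
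\begin{enumerate}
\item For $z\in\C_+$ the equation
\begin{align}\label{eq:MP}
z=-\frac1m+\int\frac{t}{1+tm}\,d\Pi(t)
\end{align}
has a unique solution $m=m_\Pi(z)\in\C_+$. The function $m_\Pi$ is the Stieltjes transform of a probability measure $\mu_\Pi$ on $[0,\infty)$.
\item The function $\omega_\Pi=-1/m_\Pi$ extends to a continuous map of $\overline{\C}_+\cup\{\infty\}$ to itself, fixing $\infty$. For finite $z$, $\omega_\Pi(z)$ is the only $\omega\in\overline{\C}_+$ such that
\begin{align}\label{eq:omega}
\int\frac{t^2}{|\omega-t|^2}\,d\Pi(t)\le1,\qquad z=\omega\Big(1+\int\frac{t}{\omega-t}\,d\Pi(t)\Big).
\end{align}
In particular, it is not an atom of $\Pi$, and it is nonzero if $z\ne0$.
\item If $\Pi_n\to\Pi$ weakly and $\C_+\ni z_n\to z\in\overline{\C}_+\cup\{\infty\}$, then $\omega_{\Pi_n}(z_n)\to\omega_\Pi(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is from \cite{MP,SB}. The others are proved in Appendix \ref{app}. The continuity of $m_\Pi$ up to $\R\setminus\{0\}$ is due to Silverstein and Choi \cite{SC}.
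\end{proof}

\begin{definition}\label{def:model}
Let $X=N^{-1/2}(x_{ij})$ be an $M\times N$ matrix and let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_M)$. We assume:
\begin{itemize}
\item $\gamma_N:=M/N\to\gamma_0\in(0,\infty)$;
\item the $x_{ij}$ are iid copies of a real random variable $x$ with $\E x=0$ and $\E x^2=1$;
\item the law of $x$ may depend on $N$, provided $\sup_N\E[x^2\one_{|x|>L}]\to0$ as $L\to\infty$;
\item the $\sigma_i$ are independent of $X$ and iid with a fixed law $\nu$ on $(0,\infty)$.
\end{itemize}
\end{definition}
The third condition is automatic if the law of $x$ is fixed. We write $S=X^T\Sigma X$ and
$$\cN(E)=\#\{i:\lambda_i\ge E\}.$$

\begin{definition}
\begin{itemize}
\item Let $\mu_{fc}$, $\mu_{fc}^N$ and $\hat\mu_{fc}$ be the measures $\mu_\Pi$ for $\Pi=\gamma_0\nu$, $\Pi=\gamma_N\nu$ and $\Pi=N^{-1}\sum_i\delta_{\sigma_i}$, respectively. As in \cite{LL}, we call them free convolutions. Set $m_{fc}=m_{\gamma_0\nu}$ and $\omega_{fc}=\omega_{\gamma_0\nu}$.
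\item Let $BV$ be the set of right-continuous functions $f:[0,\infty)\to\R$ of finite total variation. For $f\in BV$ define
$$\theta(E,t)=\frac1\pi\arg\big(\omega_{fc}(E)-t\big),\qquad\phi_f(t)=\int_{(0,\infty)}\theta(E,t)\,df(E),\qquad V_f=\gamma_0\Var\big(\phi_f(\sigma_1)\big).$$
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
In the setting of Definition \ref{def:model}, every $f\in BV$ satisfies
\begin{align}\label{eq:L2}
\Var\Big(\sum_{i=1}^Nf(\lambda_i)-\sum_{i=1}^M\phi_f(\sigma_i)\Big)=o(N).
\end{align}
Consequently
$$\frac1{\sqrt N}\Big(\sum_{i=1}^Nf(\lambda_i)-\E\sum_{i=1}^Nf(\lambda_i)\Big)$$
converges in distribution to the centered Gaussian law with variance $V_f\ge0$.
\end{theorem}

The centering is governed by the truncated fourth moment
$$\kappa_N=\E\min(x^4,Nx^2).$$

\begin{theorem}\label{thm:center}
In the setting of Definition \ref{def:model}, the following are equivalent.
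\begin{enumerate}
\item[(a)] $\kappa_N=o(\sqrt N)$.
\item[(b)] In probability,
$$\frac1{\sqrt N}\sup_{E>0}\Big|\cN(E)-N\mu_{fc}^N([E,\infty))-\sum_{i=1}^M\big(\theta(E,\sigma_i)-\E\theta(E,\sigma_i)\big)\Big|\to0.$$
\item[(c)] For every $f\in BV$,
\begin{align}\label{eq:fcclt}
\frac1{\sqrt N}\sum_{i=1}^Nf(\lambda_i)-\sqrt N\int f\,d\mu_{fc}^N
\end{align}
converges in distribution to the centered Gaussian law with variance $V_f$.
\item[(d)] The convergence in (c) holds for the single function $f(\lambda)=1/(1+\lambda)$.
\end{enumerate}
If the law of $x$ does not depend on $N$, then (a) is equivalent to $t^3\,\P(|x|>t)\to0$ as $t\to\infty$. If $\gamma_N-\gamma_0=o(N^{-1/2})$, then $\mu_{fc}^N$ may be replaced by $\mu_{fc}$ throughout.
\end{theorem}

\begin{remark}
Under the assumptions of \cite[Theorem 1]{LL}, $\kappa_N$ is bounded and $\gamma_N-\gamma_0=o(N^{-1/2})$. By the edge assumption and Corollary 1 of that paper, its test function can be replaced by one in $BV$ without changing the statistic, outside an event of vanishing probability. Thus (c) contains that theorem. The variance printed there is that of one summand in a sum of $M$ iid terms, so it must be multiplied by $\gamma_0$ under the normalization $N^{-1/2}$.
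\end{remark}

\begin{remark}
Theorem \ref{thm:main} concerns a fixed test function. When (a) fails, we make no claim about the supremum over $E$ of the fluctuation around the mean.
\end{remark}

\begin{example}
For $f=\one_{[E,\infty)}$ with $E>0$, Theorem \ref{thm:main} is a CLT for $\cN(E)$. If $\Im m_{fc}(E)>0$, then $\theta(E,\cdot)$ is the distribution function of a Cauchy law, so $V_f>0$ unless $\nu$ is a point mass. At all other energies, including edges and cusps, $\omega_{fc}(E)$ is real. There $V_f=\gamma_0p(1-p)$ with $p=\nu((\omega_{fc}(E),\infty))$.
\end{example}

\begin{example}
Suppose $\P(|x|>t)\sim ct^{-\alpha}$ with $c>0$ and $2<\alpha<4$, so that $\kappa_N\asymp N^{2-\alpha/2}$. Theorem \ref{thm:main} holds for all these $\alpha$, whereas (c) holds exactly when $\alpha>3$. For $\alpha<3$ and $f(\lambda)=1/(1+\lambda)$, Lemma \ref{lem:bias} shows that \eqref{eq:fcclt} tends to $+\infty$ in probability.
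\end{example}

The main tool for Theorem \ref{thm:main} is a local law. It is stated for the linearization used in \cite{KY,LL}, with an additional spectral parameter $w$.

\begin{definition}\label{def:G}
For $z\in\overline{\C}_+$ and $w\in\C_+$ let
$$H(z)=\begin{pmatrix}-\Sigma^{-1}&X\\X^T&-z\end{pmatrix},\qquad G=(H(z)-w)^{-1}.$$
Let $I_1=\{1,\dots,M\}$ and $I_2=\{M+1,\dots,M+N\}$. For an index $a$, let $G^{(a)}$ be the inverse of $H(z)-w$ with row and column $a$ removed. Let $h_a$ be the $a$th column of $H(z)$ without its diagonal entry. Set
$$s_r=s_r(z,w)=\frac1N\sum_{a\in I_r}G_{aa}\quad(r=1,2),\qquad Q_a=h_a^TG^{(a)}h_a.$$
\end{definition}

\begin{proposition}\label{prop:local}
In the setting of Definition \ref{def:model}, fix $E>0$ and $\epsilon>0$, and take $z=E$ and $w=\ii\epsilon N^{-1/2}$. Then, in probability,
$$s_2\to m_{fc}(E),\qquad s_1\to-E-\frac1{m_{fc}(E)},\qquad Q_1\to m_{fc}(E).$$
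\end{proposition}
This is proved in Section \ref{sec:local}. Unlike the local laws in \cite{KY,FMPW}, it gives no rate, but it requires neither high moments nor regularity of the spectrum near $E$. We bound the diagonal of $G$ through lower bounds on $\Im Q_a$, an idea found in \cite{ESY,BG}. These lower bounds degenerate where the density vanishes. We multiply the estimates for the two blocks, and the degenerate factors cancel.

For Theorem \ref{thm:center} we use the next estimate, proved in Section \ref{sec:count}.

\begin{proposition}\label{prop:count}
There are absolute constants $C_0,C,c>0$ with the following property. Let $\Sigma$ be deterministic, diagonal and positive. Let the $x_{ij}$ be independent with mean $0$, variance $1$ and $\E x_{ij}^4\le\kappa$. If $E>0$ and $C_0(\kappa+\log N)\le K<N$, then
$$\P\Big(\big|\cN(E)-N\hat\mu_{fc}([E,\infty))\big|>CK\Big)\le CMe^{-cK}.$$
\end{proposition}
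Earlier convergence rates for general populations can be found in \cite{BHZ,Cho}. To reach the sharp condition (a), it is essential that $\kappa$ is not multiplied by $\log N$. In the proof we add the rows one at a time, as in \cite{MP}, while the spectral parameter moves along a characteristic. This is a discrete form of the method of \cite{HL,SW}.

\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. The constants $C,c>0$ may change from line to line.

We use three standard inequalities \cite{BLM,Fr}. Let $Z$ be a function of $M$ independent variables.
\begin{itemize}
\item (Efron--Stein) If $Z_i$ does not depend on the $i$th variable, then $\Var Z\le\sum_i\E|Z-Z_i|^2$.
\item (McDiarmid) If $Z$ is real and each variable changes $Z$ by at most $b$, then $\P(|Z-\E Z|\ge t)\le2e^{-2t^2/(Mb^2)}$.
\item (Freedman) Suppose a real martingale starts at $0$, has increments bounded by $b$, and has predictable quadratic variation at most $V$. Then its maximal absolute value exceeds $t$ with probability at most $2e^{-t^2/(2V+2bt)}$.
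\end{itemize}

\begin{lemma}\label{lem:res}
In Definition \ref{def:G}, let $\eta=\Im w$. Put $d_a=1/\sigma_a$ for $a\in I_1$ and $d_a=z$ for $a\in I_2$. Then $\|G\|\le1/\eta$, $\Im G\ge0$, and
\begin{align}
&-\frac1{G_{aa}}=d_a+w+Q_a,&&|G_{aa}|^2\le\frac{\Im G_{aa}}{\eta+\Im Q_a},\label{eq:schur}\\
&\sum_b|G_{ab}|^2\le\frac{\Im G_{aa}}\eta,&&\sum_{b\ne a}|G_{bb}-G_{bb}^{(a)}|\le\frac1\eta.\label{eq:ward}
\end{align}
The norm bound, the positivity and the first bound in \eqref{eq:ward} also hold for $G^{(a)}$.
\end{lemma}
\begin{proof}
The resolvent identity gives $\Im G\ge\eta GG^*$. This yields the norm bound, the positivity and the first bound in \eqref{eq:ward}, and the same argument applies to minors. The identity in \eqref{eq:schur} is Schur's formula, and its imaginary part gives the inequality. The last bound follows from $G_{bb}-G_{bb}^{(a)}=G_{ab}^2/G_{aa}$.
\end{proof}

The next two lemmas are proved in Appendix \ref{app}.

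\begin{lemma}\label{lem:small}
Let $\x$ be a vector of iid copies of $x$, with $x$ as in Definition \ref{def:model}. There is $c>0$, independent of $N$, such that every nonzero real positive semidefinite matrix $B$ satisfies
$$\P\big(\x^TB\x<\tfrac1{32}\Tr B\big)\le3\exp(-c\Tr B/\|B\|).$$
\end{lemma}

\begin{lemma}\label{lem:arg}
For a finite measure $\mu$ on $\R$ and $z=E+\ii\eta\in\C_+$, let $\cA_\mu(z)=\int\arg(z-\lambda)\,d\mu(\lambda)$.
\begin{enumerate}
\item If $m$ is the Stieltjes transform of $\mu$, then, with an absolute constant $C$,
\begin{align}\label{eq:smooth}
\Big|\mu([E,\infty))-\frac1\pi\cA_\mu(z)-\frac\eta\pi\Re m(z)\Big|\le C\eta\Im m(z).
\end{align}
\item On $(0,\infty)$, $\mu_\Pi$ has a density bounded by $\big(1+\Pi((0,\infty))^{1/2}\big)/(\pi\lambda)$. With $m=m_\Pi(z)$,
\begin{align}\label{eq:logpot}
\cA_{\mu_\Pi}(z)=\arg(-1/m)+\int\arg(1+tm)\,d\Pi(t)-\Im(zm).
\end{align}
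\item If $\Pi_u=(1-u)\Pi_0+u\Pi_1$, then
\begin{align}\label{eq:interp}
\cA_{\mu_{\Pi_1}}(z)-\cA_{\mu_{\Pi_0}}(z)=\int_0^1\!\!\int\arg\big(1+tm_{\Pi_u}(z)\big)\,d(\Pi_1-\Pi_0)(t)\,du.
\end{align}
\end{enumerate}
\end{lemma}
Inequality \eqref{eq:smooth} is a form of Pleijel's approximate inversion formula. We also note that, for $m=-1/\omega$ with $\omega\in\overline{\C}_+\setminus\{0\}$ and $t>0$,
\begin{align}\label{eq:args}
\arg(1+tm)=\arg(\omega-t)-\arg\omega.
\end{align}

\section{A weak local law at scale $N^{-1/2}$: proof of Proposition \ref{prop:local}}\label{sec:local}

Fix $E>0$. We call a sequence $(z_N,w_N)$, possibly defined only along a subsequence, \emph{admissible} if
$$z_N=E+\ii y_N\to z,\qquad y_N\in[0,1],\qquad w_N\to0,\qquad\inf_N\sqrt N\,\Im w_N>0.$$
We write $\eta=\Im w_N$, so that $1/(N\eta)\le C\eta\to0$. Constants may depend on the sequence. For $r=1,2$ let
$$\ell_r=\frac1N\sum_{a\in I_r}|G_{aa}|,\qquad\alpha_r=\Big(\frac1N\sum_{a\in I_r}|G_{aa}|^{3/2}\Big)^{2/3}.$$
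For $a\in I_r$ and $r'=3-r$ let
$$\mathcal E_a=\frac{|Q_a-s_{r'}|}{1+\ell_{r'}},\qquad\Lambda_a=\Big(\frac{\eta+\Im s_{r'}}{\eta+\Im Q_a}\Big)^3.$$

\begin{lemma}\label{lem:Q}
Along an admissible sequence, $\max_a\E\mathcal E_a\to0$ and $\max_a\E\Lambda_a\le C$.
\end{lemma}
\begin{proof}
Let $B$ be the $I_{r'}\times I_{r'}$ block of $N^{-1}G^{(a)}$, and let $\ell=\sum_j|B_{jj}|$. Then $Q_a=\x^TB\x$, where $\x$ is a vector of iid copies of $x$ independent of $B$. By Lemma \ref{lem:res},
$$\|B\|_2^2\le\frac\ell{N\eta},\qquad\max\big(\|B\|,\ |\Tr B-s_{r'}|,\ |\ell-\ell_{r'}|\big)\le\frac1{N\eta}.$$
Given $B$, the off-diagonal part of $\x^TB\x$ has second moment at most $2\|B\|_2^2$. In the diagonal part, split $x_j^2$ according to whether $|x_j|\le L$, and use $\Var(x^2\one_{|x|\le L})\le L^2$. This gives
$$\E\big[|Q_a-\Tr B|\,\big|\,B\big]\le(\sqrt2+L)\sqrt{\frac\ell{N\eta}}+2\ell\,\E[x^2\one_{|x|>L}].$$
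Divide by $1+\ell$, let $N\to\infty$, and then let $L\to\infty$. The first claim follows.

For the second claim put $\beta=\Tr\Im B$. We have $\Im s_{r'}\le\beta+C\eta$ and $\|\Im B\|\le C\eta$. Lemma \ref{lem:small}, applied to $\Im B$, gives
\[\E[\Lambda_a\mid B]\le C+C(1+\beta/\eta)^3e^{-c\beta/\eta}\le C.\qedhere\]
\end{proof}

Let $\cZ(z)$ be the set of $s\in\overline{\C}_+\setminus\{0\}$ such that
\begin{align}\label{eq:Z}
\int\frac{d\nu(t)}{|t^{-1}+s|^{3/2}}<\infty,\qquad z=-\frac1s+\gamma_0\int\frac{d\nu(t)}{t^{-1}+s}.
\end{align}

\begin{lemma}\label{lem:limit}
Consider an admissible sequence and let $\delta\in(0,1)$. There are events $\Omega_N$ with $\liminf\P(\Omega_N)\ge1-\delta$ and a compact set $\mathcal K\subset\cZ(z)$ such that, uniformly on $\Omega_N$,
$$\ell_2=O(1),\qquad\mathrm{dist}(s_2,\mathcal K)\to0,\qquad s_2(z+s_1)\to-1.$$
\end{lemma}
\begin{proof}
By Lemma \ref{lem:Q}, Markov's inequality and the Glivenko--Cantelli theorem, we can choose $\Omega_N$ so that, uniformly on $\Omega_N$,
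\begin{align}\label{eq:good}
\Lambda:=\frac1N\sum_a\Lambda_a\le\frac C\delta,\qquad\frac1N\sum_a\mathcal E_a\to0,\qquad\frac1M\sum_i\delta_{\sigma_i}\to\nu.
\end{align}
The last convergence is in Kolmogorov distance. Take any sequence of outcomes in $\Omega_N$. The rest of the argument is deterministic. Tightness and convergence in measure refer to the uniform distribution of the index on $I_1$ or $I_2$.

By \eqref{eq:schur} and H\"older's inequality,
$$\alpha_r^{3/2}\le(\Im s_r)^{3/4}\Big(\frac1N\sum_{a\in I_r}(\eta+\Im Q_a)^{-3}\Big)^{1/4}\le\Big(\frac{\Im s_r}{\eta+\Im s_{r'}}\Big)^{3/4}\Lambda^{1/4}.$$
Multiplying the bounds for $r=1$ and $r=2$ yields
\begin{align}\label{eq:product}
\alpha_1\alpha_2\le\Lambda^{1/3}=O(1).
\end{align}

We claim that each factor is bounded. Suppose that $\alpha_r\to\infty$ along a subsequence. Then $|s_{r'}|\le\ell_{r'}\le C\alpha_{r'}\to0$, so $Q_a\to0$ in measure on $I_r$ by \eqref{eq:good}. Since $\nu((0,\infty))=1$ and $z\ne0$, both $|d_a|$ and $1/|d_a|$ are tight on each block. Hence $(G_{aa})_{a\in I_r}$ is tight by \eqref{eq:schur}. For every $L>0$,
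$$\ell_r\le CL+\alpha_r\Big(\frac1N\#\{a\in I_r:|G_{aa}|>L\}\Big)^{1/3},$$
and therefore $\ell_r=o(\alpha_r)$. By \eqref{eq:good} again, $Q_b/\alpha_r\to0$ in measure on $I_{r'}$. Now \eqref{eq:schur} shows that $\alpha_r|G_{bb}|\to\infty$ in measure on $I_{r'}$. Thus $\alpha_r\alpha_{r'}\to\infty$, which contradicts \eqref{eq:product}.

So $\alpha_r$, $\ell_r$ and $s_r$ are bounded. Suppose $(s_1,s_2)\to(s',s)$ along a subsequence. By \eqref{eq:schur} and \eqref{eq:good}, the empirical law of $-1/G_{aa}$ converges on $I_1$ to the law of $\sigma_1^{-1}+s$, and on $I_2$ to the point mass at $z+s'$. The $3/2$-moments of $G_{aa}$ are bounded. Fatou's lemma and uniform integrability therefore give $z+s'\neq0$, the integrability condition in \eqref{eq:Z}, and
$$s'=-\gamma_0\int\frac{d\nu(t)}{t^{-1}+s},\qquad s=-\frac1{z+s'}.$$
Hence $s\in\cZ(z)$. The outcomes were arbitrary, so the lemma holds with $\mathcal K$ the set of all such limit points $s$.
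\end{proof}

For real $z$, equation \eqref{eq:Z} can have solutions other than $m_{fc}(z)$. The next lemma lets us exclude them by continuity.

\begin{lemma}\label{lem:Z}
If $y>0$, then $\cZ(E+\ii y)\subset\{m_{fc}(E+\ii y)\}$. Moreover $\cZ(E)\subset\{m_{fc}(E)\}\cup\R$, and $\cZ(E)$ contains no nonempty open real interval.
\end{lemma}
\begin{proof}
A real $s$ can satisfy \eqref{eq:Z} only if $z$ is real. If $s\in\cZ(z)$ is not real, the imaginary part of \eqref{eq:Z} shows that $\omega=-1/s$ satisfies \eqref{eq:omega} with $\Pi=\gamma_0\nu$. Then $s=m_{fc}(z)$ by Lemma \ref{lem:fc}.

Suppose $\cZ(E)$ contains an open interval $I\neq\emptyset$. For $s\in I$, the integrability condition gives $\P(|\sigma_1^{-1}+s|\le u)=O(u^{3/2})$. The distribution function of $-1/\sigma_1$ thus has derivative zero everywhere on $I$, so its law does not charge $I$. The right side of the equation in \eqref{eq:Z} is then analytic on $(\C\setminus\R)\cup I$. It equals $E$ on $I$, so it is constant. This contradicts Lemma \ref{lem:fc}(1).
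\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Write $m=m_{fc}(E)$.

{\bf Scales above $N^{-1/2}$.} Let $w_N\to0$ and $\sqrt N\,\Im w_N\to\infty$, possibly along a subsequence. We show that
\begin{align}\label{eq:above}
s_2(E,w_N)\to m\quad\text{in probability}.
\end{align}
Apply the Efron--Stein inequality to the $M$ independent pairs formed by $\sigma_i$ and the $i$th row of $X$. By \eqref{eq:ward}, $\Var s_2(E+\ii y,w_N)\le M/(N\eta)^2\to0$ uniformly in $y$. Let $\bar s_N(y)=\E s_2(E+\ii y,w_N)$, which is continuous in $y$. By Lemma \ref{lem:limit}, if $y_N\to y$, then $\bar s_N(y_N)$ is bounded and its limit points lie in $\cZ(E+\ii y)$.

By Lemma \ref{lem:Z}, there are arbitrarily small open discs $U\ni m$ with $\partial U\cap\cZ(E)=\emptyset$. Indeed, if $m$ is real, take a disc whose diameter has real endpoints outside $\cZ(E)$. Choose $y_0\in(0,1]$ such that $m_{fc}(E+\ii y)\in U$ for $y\le y_0$. Then $\partial U$ misses $\cZ(E+\ii y)$ for all $y\in[0,y_0]$. Hence, for large $N$, the curve $\bar s_N([0,y_0])$ does not meet $\partial U$. Since $\bar s_N(y_0)\to m_{fc}(E+\ii y_0)\in U$, we get $\bar s_N(0)\in U$ for large $N$. This proves \eqref{eq:above}.

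{\bf The scale $N^{-1/2}$.} Consider the random analytic functions
$$F_N(\zeta)=s_2(E,\zeta/\sqrt N),\qquad\zeta\in\C_+.$$
They have nonnegative imaginary part, and $F_N(\ii)$ is tight by Lemma \ref{lem:limit}. By Montel's theorem, $(F_N)$ is tight for locally uniform convergence. Let $F$ be a subsequential limit in distribution.

By Lemmas \ref{lem:limit} and \ref{lem:Z}, almost surely $F(\zeta)\in\{m\}\cup\R$ on a countable dense set of $\zeta$, and hence for all $\zeta$. By the open mapping theorem, $F$ is a random constant. A diagonal argument and \eqref{eq:above} give
$$\lim_{L\to\infty}\limsup_{N\to\infty}\P(|F_N(\ii L)-m|>\delta)=0\qquad\text{for all }\delta>0.$$
So the constant is $m$, and $F_N(\ii\epsilon)\to m$ in probability.

The limit of $s_1$ now follows from Lemma \ref{lem:limit}. That lemma also shows that $\ell_2$ is tight, so Lemma \ref{lem:Q} gives $Q_1-s_2\to0$ in probability.
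\end{proof}

\section{Counting eigenvalues for a fixed population: proof of Proposition \ref{prop:count}}\label{sec:count}

All constants in this section are absolute. Let $\hat m$ be the Stieltjes transform of $\hat\mu_{fc}$. As $\hat\mu_{fc}$ has no atom at $E$, the function $\eta\mapsto\eta\Im\hat m(E+\ii\eta)$ increases continuously from $0$ to $1$. Choose $z$ with $\Re z=E$ and $N\Im z\,\Im\hat m(z)=K$. After multiplying $\Sigma$ and $z$ by a common positive number, we may assume
$$\Im z=K,\qquad\Im T=1,\qquad\text{where }T=N\hat m(z).$$
Let $\x_k$ be the $k$th row of $(x_{ij})$, viewed as a column vector, and set
$$\tau_k=\frac{\sigma_k}N,\qquad p_k=\frac1{\tau_k^{-1}+T},\qquad z_k=z-\sum_{i>k}p_i,\qquad S_k=\sum_{i\le k}\tau_i\x_i\x_i^T,\qquad G_k=(S_k-z_k)^{-1}.$$
By \eqref{eq:MP}, $z_0=-N/T$ and $G_0=(T/N)I$. Put $\eta_k=\Im z_k$ and $\beta_k=|p_k|^2$. Since $\Im p_k=-\beta_k$,
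$$\eta_{k-1}-\eta_k=\beta_k\le1,\qquad K=\eta_M\le\eta_0=N/|T|^2\le N.$$
Comparison with integrals gives
\begin{align}\label{eq:sums}
\sum_{i\le M}\frac{\beta_i}{\eta_i}\le C\log N,\qquad\sum_{i\le k}\frac{\beta_i}{\eta_i^r}\le\frac C{\eta_k^{r-1}}\quad(r=2,3,5).
\end{align}

We follow the quantities
$$e_k=\Tr G_k-T,\qquad Y_k=\sum_j|(G_k)_{jj}|^2,\qquad\cA_k=\sum_j\arg\big(z_k-\lambda_j(S_k)\big).$$
Note that $e_0=0$ and $Y_0=1/\eta_0$. The constants $L\ge1$ and $\epsilon\in(0,1/2]$ will be chosen below, in this order, and we take $C_0=\epsilon^{-2}$. Let $k_*$ be the first $k\le M$ at which one of the bounds
\begin{align}\label{eq:stop}
\eta_k|e_k|\le\epsilon K,\qquad Y_k\le\frac1{\eta_0}+\frac{LK}{\eta_k^2}
\end{align}
fails, with $k_*=\infty$ if there is none. Write $\E'$ for expectation over $\x_k$ given the earlier rows, and let
$$b_k=|e_{k-1}|^2+\frac1{\eta_k}+\kappa Y_{k-1},\qquad\delta_k=\cA_k-\cA_{k-1}-\arg(1+\tau_kT)+\Im(p_kT).$$

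\begin{lemma}\label{lem:step}
On $\{k\le k_*\}$ the following bounds hold, with $C$ independent of $L$ and $\epsilon$:
\begin{align}
&|e_k-e_{k-1}|\le\frac C{\eta_k},&&|\E'(e_k-e_{k-1})|\le\frac{\beta_k}{\eta_k}\big(|e_{k-1}|+Cb_k\big),&&\E'|e_k-e_{k-1}|^2\le\frac{C\beta_kb_k}{\eta_k^2};\label{eq:se}\\
&|Y_k-Y_{k-1}|\le\frac C{\eta_k^2},&&|\E'(Y_k-Y_{k-1})|\le\frac{C\beta_kK}{\eta_k^3},&&\E'|Y_k-Y_{k-1}|^2\le\frac{C\beta_kK}{\eta_k^5};\label{eq:sY}\\
&|\delta_k|\le C,&&|\E'\delta_k|\le C\beta_kb_k,&&\E'\delta_k^2\le C\beta_kb_k.\label{eq:sA}
\end{align}
\end{lemma}
\begin{proof}
We drop the index $k$ from $p,\beta,\eta,\tau,b,\x$, and write $G=G_{k-1}$ and $e=e_{k-1}$. We have $|e|\le K/\eta\le1$ and $1\le\kappa\le K$. Also
$$Y_{k-1}\le\|G\|_2^2=\frac{\Im\Tr G}{\eta_{k-1}}\le\frac{1+|e|}\eta,$$
so $b\le CK/\eta$. Let $R=(S_{k-1}-z_k)^{-1}=G(1-pG)^{-1}$. Since $\|pG\|\le1/\eta\le1/2$ and $R-G=pRG$,
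\begin{align}\label{eq:R}
\|R\|_2^2\le\frac{1+|e|+C/\eta}\eta,\qquad\|R-G\|_1\le\frac{C|p|}\eta,\qquad\sum_j|R_{jj}|^2\le2Y_{k-1}+\frac C{\eta^2}.
\end{align}
For a complex symmetric matrix $B$, expanding the square gives
\begin{align}\label{eq:quad}
\E'|\x^TB\x-\Tr B|^2\le2\|B\|_2^2+\kappa\sum_j|B_{jj}|^2.
\end{align}
Set
$$Q=\x^TR\x,\qquad q=p(Q-T),\qquad J=\frac{R\x\x^TR}{\tau^{-1}+Q}.$$
By \eqref{eq:R} and \eqref{eq:quad},
\begin{align}\label{eq:q}
\E'q=pe+O(\beta/\eta),\qquad\E'|q|^2\le C\beta b.
\end{align}
Since $\|R\x\|^2=\Im Q/\eta$, we have $\|J\|_1\le1/\eta$. Moreover $G_k=R-J$ and $J=pR\x\x^TR-qJ$. Thus $\Delta=G_k-G$ satisfies $\|\Delta\|_1\le C/\eta$ and
\begin{align}\label{eq:Delta}
\Delta=-pR(\x\x^T-I)R+qJ-p^2R^2G,\qquad\|p^2R^2G\|_1\le C\beta/\eta^2.
\end{align}

Let $D$ be a diagonal matrix determined by the earlier rows, with $\|D\|\le1$. Put $P=\x^TRDR\x$ and $v_D=\E'|P-\E'P|^2$. We have $q\Tr DJ=pqP-q^2\Tr DJ$. So \eqref{eq:q}, \eqref{eq:Delta} and the Cauchy--Schwarz inequality give
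\begin{align}
\E'\Tr D\Delta&=p^2e\Tr DR^2+O\big(\beta\sqrt{bv_D}+\beta b/\eta\big),\label{eq:D1}\\
\E'|\Tr D\Delta|^2&\le C\beta\big(v_D+b/\eta^2\big).\label{eq:D2}
\end{align}

{\bf Estimation of $e_k$.} Take $D=I$. We have $\|R^2\|_2\le\|R\|_2/\eta$ and $|(R^2)_{jj}|\le(RR^*)_{jj}\le|R_{jj}|/\eta$. Hence $v_I\le Cb/\eta^2$ by \eqref{eq:quad}. By \eqref{eq:R}, $|p^2e\Tr R^2|\le\beta(|e|+Cb)/\eta$. Now \eqref{eq:se} follows from \eqref{eq:D1} and \eqref{eq:D2}.

{\bf Estimation of $Y_k$.} Take $D=\eta\,\mathrm{diag}(\overline{G_{jj}})$, so that
$$Y_k-Y_{k-1}=\frac2\eta\Re\Tr D\Delta+\sum_j|\Delta_{jj}|^2.$$
Here $v_D\le3\kappa\|RDR\|_2^2\le CK/\eta^3$. By \eqref{eq:D1} and \eqref{eq:D2},
$$|\E'\Tr D\Delta|\le C\beta K/\eta^2,\qquad\E'|\Tr D\Delta|^2\le C\beta K/\eta^3.$$
Apply \eqref{eq:quad} to each diagonal entry of the first term in \eqref{eq:Delta}. This gives
$$\E'\sum_j|\Delta_{jj}|^2\le C\beta\kappa\sum_j\big((RR^*)_{jj}\big)^2+\frac{C\beta b}{\eta^2}\le\frac{C\beta K}{\eta^3}.$$
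Together with $\|\Delta\|_1\le C/\eta$, these bounds prove \eqref{eq:sY}.

{\bf Estimation of $\delta_k$.} Moving the spectral parameter from $z_{k-1}$ to $z_k$ changes the sum of the arguments by
$$\Im\Tr\log(1-pG)=-\Im(p\Tr G)+O(\beta/\eta).$$
Adding $\tau\x\x^T$ then multiplies $\det(z_k-S_{k-1})$ by $1+\tau Q$. By interlacing, the sum of the arguments increases by a number in $[0,\pi)$, which must be $\arg(1+\tau Q)$. Since $1+\tau Q=(1+\tau T)(1+q)$, we obtain
$$\delta_k=\operatorname{Arg}(1+q)-\Im(pe)+O(\beta/\eta),$$
where $\operatorname{Arg}$ is the principal value. For all $q\neq-1$,
$$|\operatorname{Arg}(1+q)|\le C\min(1,|q|),\qquad|\operatorname{Arg}(1+q)-\Im q|\le C|q|^2.$$
Hence \eqref{eq:q} implies \eqref{eq:sA}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
We apply Freedman's inequality to the martingale parts of three processes, each stopped at $k_*$.

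First fix $k$. By \eqref{eq:sY} and \eqref{eq:sums}, the drift of $Y$ up to time $k\wedge k_*$ is at most $CK/\eta_k^2$. Its martingale part has increments at most $C/\eta_k^2$ and predictable variation at most $CK/\eta_k^4$. Outside an event of probability $2Me^{-cK}$, we thus have
$$Y_{k\wedge k_*}\le\frac1{\eta_0}+\frac{C_1K}{\eta_k^2}\qquad\text{for all }k\le M,$$
with $C_1\ge1$ independent of $L$ and $\epsilon$. Choose $L=C_1$. Outside this event, the second bound in \eqref{eq:stop} cannot fail at $k_*$. With $L$ fixed, \eqref{eq:sums} and \eqref{eq:stop} give
\begin{align}\label{eq:budget}
\sum_{k\le k_*\wedge M}\beta_kb_k\le C(\epsilon^2K+\log N+\kappa)\le C\epsilon^2K.
\end{align}

Next let $U_k=\eta_ke_k$. Since $\eta_k+\beta_k=\eta_{k-1}$, \eqref{eq:se} shows that, for $k\le k_*$,
$$|\E'U_k|\le|U_{k-1}|+C\beta_kb_k,\qquad|U_k-\E'U_k|\le C,\qquad\E'|U_k-\E'U_k|^2\le C\beta_kb_k.$$
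As $|U_{k-1}|\le\epsilon K$, $\beta_kb_k\le C$ and $\epsilon K\ge1$, it follows that
$$\E'|U_k|^2\le|U_{k-1}|^2+C\epsilon K\beta_kb_k.$$
By \eqref{eq:budget}, the accumulated drift of $|U_k|^2$ is at most $C\epsilon^3K^2$. Its martingale part has increments at most $CK$ and predictable variation at most $CK^3$. Outside an event of probability $2e^{-c\epsilon^6K}$, we get $|U_{k\wedge k_*}|^2\le C_2\epsilon^3K^2$ for all $k\le M$. Choose $\epsilon<1/C_2$. Then the first bound in \eqref{eq:stop} cannot fail at $k_*$ either, so $\P(k_*\le M)\le CMe^{-cK}$.

Finally, \eqref{eq:sA} and \eqref{eq:budget} give $|\sum_{k\le k_*\wedge M}\delta_k|\le CK$ outside an event of probability $2e^{-cK}$. We have $\cA_0=N\arg(-1/\hat m(z))$ and $\sum_kp_kT=zT+N$. Therefore \eqref{eq:logpot} yields
$$\sum_{k\le M}\delta_k=\cA_M-N\cA_{\hat\mu_{fc}}(z).$$
Apply \eqref{eq:smooth} to $\sum_i\delta_{\lambda_i}$ and to $N\hat\mu_{fc}$. Outside the exceptional events,
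\[\big|\cN(E)-N\hat\mu_{fc}([E,\infty))\big|\le\frac1\pi\Big|\sum_{k\le M}\delta_k\Big|+C(K+|U_M|)\le CK.\qedhere\]
\end{proof}

\section{Proof of the main theorem}

We now prove Theorem \ref{thm:main}. For $E>0$ let
$$R_N(E)=\frac1{\sqrt N}\Big(\cN(E)-\sum_{i=1}^M\theta(E,\sigma_i)\Big).$$
Changing $\sigma_i$ and the $i$th row of $X$ changes $\cN(E)$ by at most $1$, by interlacing. As in \cite{GL}, McDiarmid's inequality then gives
\begin{align}\label{eq:subg}
\P\big(|R_N(E)-\E R_N(E)|\ge t\big)\le2e^{-ct^2}\qquad\text{for all }E>0.
\end{align}

Fix $E>0$. We show that $\Var R_N(E)\to0$. The Schur complement of the negative definite block $-\Sigma^{-1}$ in $H(E)$ is $S-E$. Hence $\cN(E)$ is the number of nonnegative eigenvalues of $H(E)$. Let $\eta=\epsilon N^{-1/2}$ with $\epsilon>0$ fixed, and define
$$\cN_\eta=\frac1\pi\sum_a\arg\big(\ii\eta-\lambda_a(H(E))\big).$$
By \eqref{eq:smooth}, $|\cN(E)-\cN_\eta|\le CN\eta|s_1+s_2|$. Proposition \ref{prop:local} therefore provides a constant $C_E$, independent of $\epsilon$, such that
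\begin{align}\label{eq:desmooth}
\P\big(|\cN(E)-\cN_\eta|>C_E\,\epsilon\sqrt N\big)\to0.
\end{align}

For $i\le M$, define $\cN_\eta^{(i)}$ in the same way from $H(E)$ with row and column $i$ removed. It depends neither on $\sigma_i$ nor on the $i$th row of $X$. By interlacing, $\cN_\eta-\cN_\eta^{(i)}\in(0,1)$. The ratio of $\det(\ii\eta-H(E))$ to the corresponding minor is $-1/G_{ii}$. So \eqref{eq:schur} gives the spectral shift formula
$$\cN_\eta-\cN_\eta^{(i)}=\frac1\pi\arg\big(\sigma_i^{-1}+\ii\eta+Q_i\big).$$
Let $\xi(t)=\pi^{-1}\arg(t^{-1}+m_{fc}(E))$. Since $\omega_{fc}(E)$ is not an atom of $\nu$, we have $\sigma_1^{-1}+m_{fc}(E)\ne0$ almost surely. The argument is bounded and continuous on $\overline{\C}_+\setminus\{0\}$, so Proposition \ref{prop:local} implies
$$\E\big|\cN_\eta-\cN_\eta^{(1)}-\xi(\sigma_1)\big|^2\to0.$$
By the Efron--Stein inequality and the exchangeability of the rows,
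\begin{align}\label{eq:ES}
\Var\Big(\cN_\eta-\sum_i\xi(\sigma_i)\Big)\le M\,\E\big|\cN_\eta-\cN_\eta^{(1)}-\xi(\sigma_1)\big|^2=o(N).
\end{align}
By \eqref{eq:args}, $\xi$ and $\theta(E,\cdot)$ differ by a constant.

Let $R_N'$ be an independent copy of $R_N(E)$. From \eqref{eq:desmooth} and \eqref{eq:ES}, $\P(|R_N(E)-R_N'|>3C_E\epsilon)\to0$ for every $\epsilon>0$. By \eqref{eq:subg}, $(R_N(E)-R_N')^2$ is uniformly integrable. Thus
$$\Var R_N(E)=\tfrac12\E(R_N(E)-R_N')^2\to0.$$

For $f\in BV$ we have $\sum_if(\lambda_i)=Nf(0)+\int_{(0,\infty)}\cN(E)\,df(E)$. By Minkowski's inequality,
$$\frac1{\sqrt N}\Big[\Var\Big(\sum_if(\lambda_i)-\sum_i\phi_f(\sigma_i)\Big)\Big]^{1/2}\le\int_{(0,\infty)}\big[\Var R_N(E)\big]^{1/2}\,|df|(E).$$
The right side tends to zero by \eqref{eq:subg} and dominated convergence. This proves \eqref{eq:L2}. The variables $\phi_f(\sigma_i)$ are bounded and iid, so the classical CLT completes the proof.\qed

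\section{Proof of Theorem \ref{thm:center}}

The first two lemmas give the sufficiency of (a), and the third gives its necessity.

\begin{lemma}\label{lem:trunc}
If $\kappa_N=o(\sqrt N)$, then $N^{-1/2}\sup_{E>0}|\cN(E)-N\hat\mu_{fc}([E,\infty))|\to0$ in probability.
\end{lemma}
\begin{proof}
Let $\hat x=x\one_{|x|\le\sqrt N}$, $v=\Var\hat x$ and $\tilde x=(\hat x-\E\hat x)/\sqrt v$. Then $1-2\kappa_N/N\le v\le1$, and $\E\tilde x^4\le C\kappa_N$ for large $N$. Define $\tilde X$ and $\tilde\cN$ by transforming each entry in this way. The rank of $X-\sqrt v\tilde X$ is at most $1+\#\{(i,j):|x_{ij}|>\sqrt N\}$, and $\P(|x|>\sqrt N)\le\kappa_N/N^2$. Interlacing of singular values gives
$$\E\sup_{E>0}|\cN(E)-\tilde\cN(E/v)|\le1+C\kappa_N.$$
By the density bound in Lemma \ref{lem:arg}, $N\hat\mu_{fc}([E,E/v))\le CN|\log v|\le C\kappa_N$. So it suffices to prove the lemma for $\tilde\cN$.

Condition on $\Sigma$ and apply Proposition \ref{prop:count} with $K=\epsilon\sqrt N$. By passing to the limit, its bound also holds at $E=0+$, and it is trivial at $E=\infty$. Choose at most $N+2$ points, including these two, such that $N\hat\mu_{fc}([E,\infty))$ changes by at most $1$ between consecutive points. Monotonicity and a union bound show that the supremum is at most $C\epsilon\sqrt N+1$, except with probability $CMNe^{-c\epsilon\sqrt N}$. Since $\epsilon>0$ is arbitrary, the lemma follows.
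\end{proof}

\begin{lemma}\label{lem:delta}
In probability,
$$\frac1{\sqrt N}\sup_{E>0}\Big|N(\hat\mu_{fc}-\mu_{fc}^N)([E,\infty))-\sum_{i=1}^M\big(\theta(E,\sigma_i)-\E\theta(E,\sigma_i)\big)\Big|\to0.$$
\end{lemma}
\begin{proof}
Let $\hat\nu=M^{-1}\sum_i\delta_{\sigma_i}$ and $B_N(t)=\sqrt M(\hat\nu-\nu)((t,\infty))$. By Donsker's theorem and Skorokhod representation, we may assume that $\|B_N-B\|_\infty\to0$ almost surely. Here $B$ is a Brownian bridge composed with the distribution function of $\nu$. We fix such an outcome.

For $\omega\in\C_+$ let $P_\omega$ be the Cauchy law with distribution function $t\mapsto\pi^{-1}\arg(\omega-t)$. For $\omega\in\R$ let $P_\omega=\delta_\omega$. In both cases Fubini's theorem gives
\begin{align}\label{eq:poisson}
\frac{\sqrt M}\pi\int\arg(\omega-t)\,d(\hat\nu-\nu)(t)=\int B_N\,dP_\omega=\tilde B(\omega)+O(\|B_N-B\|_\infty),
\end{align}
where $\tilde B(\omega)=\int B\,dP_\omega$ is the Poisson integral of $B$. The function $B$ is bounded, vanishes at $\pm\infty$, and is continuous outside the atoms of $\nu$. Hence $\tilde B$, with $\tilde B(\infty)=0$, is continuous at every point of $\overline{\C}_+\cup\{\infty\}$ that is not an atom of $\nu$.

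Let $\Pi_u=\gamma_N((1-u)\nu+u\hat\nu)$. By Lemma \ref{lem:fc} and the compactness of $\overline{\C}_+\cup\{\infty\}$,
$$\sup_{u\in[0,1],\ z\in\C_+}\big|\tilde B(\omega_{\Pi_u}(z))-\tilde B(\omega_{fc}(z))\big|\to0.$$
The measure $\Pi_1-\Pi_0$ has total mass zero. So \eqref{eq:interp}, \eqref{eq:args} and \eqref{eq:poisson} yield
$$\frac N{\pi\sqrt M}\big(\cA_{\hat\mu_{fc}}(z)-\cA_{\mu_{fc}^N}(z)\big)=\tilde B(\omega_{fc}(z))+o(1)$$
uniformly in $z\in\C_+$. Let $z\to E>0$. Neither measure has an atom at $E$, so the left side tends to $NM^{-1/2}(\hat\mu_{fc}-\mu_{fc}^N)([E,\infty))$. We conclude by using \eqref{eq:poisson} at $\omega=\omega_{fc}(E)$.
\end{proof}

\begin{lemma}\label{lem:bias}
There are $c,C>0$, depending only on $\nu$ and $\gamma_0$, such that for large $N$
$$\E\sum_{i=1}^N\frac1{1+\lambda_i}-N\int\frac{d\mu_{fc}^N(\lambda)}{1+\lambda}\ge c\,\kappa_N-C.$$
\end{lemma}
\begin{proof}
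Let $\mathbf r$ be the first row of $X$, viewed as a column vector. Set
$$R=(S-\sigma_1\mathbf r\mathbf r^T+1)^{-1},\qquad Q=\mathbf r^TR\mathbf r,\qquad\bar m=\E Q\in(0,1].$$
By interlacing, $N\bar m=\E\Tr R=\E\Tr(S+1)^{-1}+O(1)$. Expanding $\Tr S(S+1)^{-1}$ over the rows with the Sherman--Morrison formula gives
$$1-\bar m=\gamma_N\E\frac{\sigma_1Q}{1+\sigma_1Q}+O(1/N).$$
The variables $\sigma_1$ and $Q$ are independent, and
$$\frac{\sigma_1Q}{1+\sigma_1Q}=\frac{\sigma_1\bar m}{1+\sigma_1\bar m}+\frac{\sigma_1(Q-\bar m)}{(1+\sigma_1\bar m)^2}-W,\qquad W=\frac{\sigma_1^2(Q-\bar m)^2}{(1+\sigma_1\bar m)^2(1+\sigma_1Q)}\ge0.$$
With $\Phi(a)=a+\gamma_N\int\frac{ta}{1+ta}d\nu(t)$, we obtain
$$\Phi(\bar m)=1+\gamma_N\E W+O(1/N).$$
By \eqref{eq:MP} at $z=-1$, the number $m_*=\int(1+\lambda)^{-1}d\mu_{fc}^N$ satisfies $\Phi(m_*)=1$. Since $\Phi(a)\to0$ as $a\downarrow0$, uniformly in $N$, both $\bar m$ and $m_*$ lie in an interval $[c,1]$. On this interval $1\le\Phi'\le C$. Hence
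\begin{align}\label{eq:gap}
\bar m-m_*\ge c\,\E W-C/N.
\end{align}

Let $\psi(t)=t^2/(1+|t|)$. This function is even and convex, and it satisfies $\psi(s+t)\le2\psi(s)+2\psi(t)$. Restricting $\sigma_1$ to a compact subset of $(0,\infty)$ of positive measure shows that $\E W\ge c\,\E\psi(Q-\bar m)$. The off-diagonal part of $Q$ has second moment at most $2/N$. By exchangeability of the columns, $\E R_{jj}=\bar m$. Applying Jensen's inequality conditionally on $\mathbf r$, we get
\begin{align}\label{eq:W}
\E W\ge c\,\E\psi\Big(\sum_jR_{jj}X_{1j}^2-\bar m\Big)-\frac CN\ge c\,\E\psi(\|\mathbf r\|^2-1)-\frac CN\ge c\,\E\psi\Big(\sum_jD_j\Big)-\frac CN,
\end{align}
where $D_j=X_{1j}^2-X_{2j}^2$.

The characteristic function $\chi$ of $D_1$ takes values in $[0,1]$. For $u\in[0,1]$ we have $N(1-\chi(u))\le N\E|D_1|\le2$, so $1-\chi(u)^N\ge cN(1-\chi(u))$. Also $\psi(t)\asymp\int_0^1(1-\cos ut)u^{-2}du$, with absolute constants. Therefore
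$$\E\psi\Big(\sum_jD_j\Big)\ge cN\,\E\psi(D_1)\ge cN\,\E\psi(X_{11}^2-1/N)\ge\frac{c\,\kappa_N-C}N.$$
The second step is Jensen's inequality, and the third uses $\psi(X_{11}^2)\ge\frac12\min(X_{11}^4,X_{11}^2)$. Inserting this into \eqref{eq:W} and \eqref{eq:gap} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:center}]
Lemmas \ref{lem:trunc} and \ref{lem:delta} show that (a) implies (b). Integrating (b) against $df$ and using the classical CLT gives (c), and (d) is a special case of (c).

Assume (d). By Theorem \ref{thm:main}, the statistic for $f(\lambda)=1/(1+\lambda)$ has the same limit law under both centerings. The two centerings thus differ by $o(\sqrt N)$, and Lemma \ref{lem:bias} gives (a).

Suppose the law of $x$ is fixed. Since $\kappa_N\ge N^2\P(|x|>\sqrt N)$, condition (a) implies $t^3\P(|x|>t)\to0$. The converse follows from
$$\kappa_N=\int_0^{\sqrt N}4t^3\,\P(|x|>t)\,dt+N\int_{\sqrt N}^\infty2t\,\P(|x|>t)\,dt.$$

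Finally, apply \eqref{eq:interp} with $\Pi_0=\gamma_0\nu$ and $\Pi_1=\gamma_N\nu$, and let $z\to E>0$. This gives $|(\mu_{fc}^N-\mu_{fc})([E,\infty))|\le|\gamma_N-\gamma_0|$, which proves the last assertion.
\end{proof}

\appendix

\section{Proof of some auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:fc}, parts 2 and 3]
For $z\in\C_+$, equation \eqref{eq:MP} is the identity in \eqref{eq:omega}. Its imaginary part reads
$$\Im z=\Im\omega\Big(1-\int\frac{t^2}{|\omega-t|^2}\,d\Pi(t)\Big),$$
which gives the inequality in \eqref{eq:omega}.

Put $k_\omega(t)=t/(\omega-t)$ and $k_\infty=0$. Suppose that two distinct points $\omega,\omega'\in\overline{\C}_+$ satisfy \eqref{eq:omega} with the same $z$. Subtracting the identities gives $\int k_\omega k_{\omega'}d\Pi=1$, so $\int|k_\omega-\overline{k_{\omega'}}|^2d\Pi\le0$. Then $\omega=\overline{\omega'}$. This forces $\omega=\omega'$, so the solution is unique.

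Now let $\Pi_n\to\Pi$ and $z_n\to z$. Suppose that $\omega_n=\omega_{\Pi_n}(z_n)$ converges along a subsequence to $\omega\in\overline{\C}_+\cup\{\infty\}$. We have $\int|k_{\omega_n}|^2d\Pi_n\le1$. By Skorokhod representation and Fatou's lemma, $\int|k_\omega|^2d\Pi\le1$, so $\omega$ is not an atom of $\Pi$. By uniform integrability,
$$\frac{z_n}{\omega_n}=1+\int k_{\omega_n}d\Pi_n\to1+\int k_\omega\,d\Pi.$$
Hence $\omega=\infty$ if and only if $z=\infty$, and otherwise $\omega$ satisfies \eqref{eq:omega}. By uniqueness, $\omega$ depends only on $\Pi$ and $z$. Taking $\Pi_n=\Pi$ gives part 2, and the general case gives part 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
We use the following consequence of \cite[Corollary 2.4]{RV}. If a vector $\zeta$ has independent coordinates of mean $0$ and variance $1$, bounded by $L'$, then for every real matrix $A\ne0$ and every vector $y$,
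$$\P\big(\|A\zeta-y\|<\tfrac12\|A\|_2\big)\le2\exp\big(-c(L')\|A\|_2^2/\|A\|^2\big).$$
By uniform integrability, there is $L$ such that, for all $N$, we have $\P(|x|\le L)\ge\frac12$ and $v:=\Var(x\mid|x|\le L)\ge\frac12$. Let $\mathcal J=\{j:|x_j|\le L\}$. Since $\sum_jB_{jj}^2\le\|B\|\Tr B$, Hoeffding's inequality gives
$$\P\Big(\sum_{j\in\mathcal J}B_{jj}<\tfrac14\Tr B\Big)\le\exp\Big(-\frac{\Tr B}{8\|B\|}\Big).$$
Condition on a set $\mathcal J$ outside this event and on $(x_j)_{j\notin\mathcal J}$. Then $B^{1/2}\x=A\zeta-y$. Here $\zeta$ consists of the standardized coordinates in $\mathcal J$, and $A$ consists of the corresponding columns of $\sqrt vB^{1/2}$. We have $\|A\|_2^2\ge\frac18\Tr B$ and $\|A\|_2^2/\|A\|^2\ge\Tr B/(4\|B\|)$. The quoted bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:arg}]
\begin{enumerate}
\item For real $u$ we have $\arg(\ii-u)=\frac\pi2+\arctan u$. Expanding at $u=\pm\infty$ shows that
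$$\Big|\one_{u\ge0}-\frac1\pi\arg(\ii-u)-\frac u{\pi(1+u^2)}\Big|\le\frac C{1+u^2}.$$
Take $u=(\lambda-E)/\eta$ and integrate against $\mu$.

\item By \eqref{eq:omega} and the Cauchy--Schwarz inequality, $|zm_\Pi(z)|\le1+\Pi((0,\infty))^{1/2}$. Stieltjes inversion gives the density bound. Next consider the holomorphic function on $\C_+^2$
$$\Psi_\Pi(z,m)=\log(-1/m)+\int\log\frac{1+tm}{1+t}\,d\Pi(t)-zm.$$
Equation \eqref{eq:MP} says that $\partial_m\Psi_\Pi=0$ at $m=m_\Pi(z)$. So $\Psi_\Pi(z,m_\Pi(z))$ has derivative $-m_\Pi(z)$, as does $\int\log\frac{z-\lambda}{1+\lambda}d\mu_\Pi(\lambda)$. The imaginary parts of both functions tend to $\pi/2$ as $z\to\ii\infty$ along the imaginary axis. This proves \eqref{eq:logpot}.

\item The derivative in $\omega$ of the right side of the identity in \eqref{eq:omega} is $1-\int k_\omega^2\,d\Pi$. It is nonzero for $z\in\C_+$, because the inequality in \eqref{eq:omega} is then strict. By the implicit function theorem, $m_{\Pi_u}(z)$ is continuously differentiable in $u$. Differentiate $\Im\Psi_{\Pi_u}(z,m_{\Pi_u}(z))$ in $u$, use $\partial_m\Psi_{\Pi_u}=0$, and integrate over $[0,1]$. This gives \eqref{eq:interp}.\qedhere
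\end{enumerate}
\end{proof}

\begin{thebibliography}{99}

\bibitem{Agg} A. Aggarwal, Bulk universality for generalized Wigner matrices with few moments, {\it Probab. Theory Relat. Fields} {\bf 173}, 2019.

\bibitem{BHZ} Z. Bai, J. Hu and W. Zhou, Convergence rates to the Marchenko--Pastur type distribution, {\it Stochastic Process. Appl.} {\bf 122}, 2012.

\bibitem{BS} Z. Bai and J. W. Silverstein, CLT for linear spectral statistics of large-dimensional sample covariance matrices, {\it Ann. Probab.} {\bf 32}, 2004.

\bibitem{BGM} F. Benaych-Georges, A. Guionnet and C. Male, Central limit theorems for linear statistics of heavy tailed random matrices, {\it Comm. Math. Phys.} {\bf 329}, 2014.

\bibitem{BM} F. Benaych-Georges and A. Maltsev, Fluctuations of linear statistics of half-heavy-tailed random matrices, {\it Stochastic Process. Appl.} {\bf 126}, 2016.

\bibitem{BG} C. Bordenave and A. Guionnet, Localization and delocalization of eigenvectors for heavy-tailed random matrices, {\it Probab. Theory Relat. Fields} {\bf 157}, 2013.

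\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, {\it Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Cho} C. Chouard, Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure, arXiv:2211.13044, 2022.

\bibitem{ESY} L. Erd\H{o}s, B. Schlein and H.-T. Yau, Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices, {\it Ann. Probab.} {\bf 37}, 2009.

\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960, 2026.

\bibitem{Fr} D. A. Freedman, On tail probabilities for martingales, {\it Ann. Probab.} {\bf 3}, 1975.

\bibitem{GL} A. Guntuboyina and H. Leeb, Concentration of the spectral measure of large Wishart matrices with dependent entries, {\it Electron. Commun. Probab.} {\bf 14}, 2009.

\bibitem{HL} J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, {\it Probab. Theory Relat. Fields} {\bf 175}, 2019.

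\bibitem{JL} H. C. Ji and J. O. Lee, Gaussian fluctuations for linear spectral statistics of deformed Wigner matrices, {\it Random Matrices Theory Appl.} {\bf 9}, 2020.

\bibitem{KY} A. Knowles and J. Yin, Anisotropic local laws for random matrices, {\it Probab. Theory Relat. Fields} {\bf 169}, 2017.

\bibitem{LL} J. O. Lee and Y. Li, Central limit theorem for eigenvalue statistics of sample covariance matrix with random population, arXiv:2211.05546, 2022.

\bibitem{LY} W. Li and J. Yao, On structure testing for component covariance matrices of a high-dimensional mixture, {\it J. R. Stat. Soc. Ser. B} {\bf 80}, 2018; arXiv:1705.04784.

\bibitem{MP} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, {\it Math. USSR Sb.} {\bf 1}, 1967.

\bibitem{NY} J. Najim and J. Yao, Gaussian fluctuations for linear spectral statistics of large random covariance matrices, {\it Ann. Appl. Probab.} {\bf 26}, 2016.

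\bibitem{RHYC} J. Ren, X. Han, Q. Yang and Y. Chen, Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions, arXiv:2612.01336, 2026.

\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, {\it Electron. Commun. Probab.} {\bf 18}, 2013.

\bibitem{SB} J. W. Silverstein and Z. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, {\it J. Multivariate Anal.} {\bf 54}, 1995.

\bibitem{SC} J. W. Silverstein and S. I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, {\it J. Multivariate Anal.} {\bf 54}, 1995.

\bibitem{SW} P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, {\it Electron. Commun. Probab.} {\bf 24}, 2019.

\end{thebibliography}
\end{document}
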